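\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathsf E}
\def\PP{\mathsf P}
\def\cA{\mathcal A}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cS{\mathcal S}
\def\XX{\widetilde X}
\def\WW{\widetilde W}
\def\ux{\underline x}
\def\ox{\overline x}
\def\op{\,{\scriptstyle\oplus}\,}
\def\om{\,{\scriptstyle\ominus}\,}
\def\one{\mathbf 1}

\begin{document}

\title{\textbf{Nonzero-sum games of singular control and of stopping:\\ a short proof of the De Angelis--Ferrari theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} De Angelis and Ferrari proved that a two-threshold Nash equilibrium in a nonzero-sum game of stopping, with values solving the associated free-boundary problem, yields a Nash equilibrium in reflection strategies for a game of singular control. The values of the second game are found by integrating those of the first. Their setting has one-dimensional diffusions with unattainable endpoints, costs that grow more slowly than the fundamental solutions, and controls that never jump together. We give a short proof under the same hypotheses. A small multiple of one explicit function makes the candidate value positive near the boundary, so that no transversality estimate is needed. We also show that the free-boundary hypotheses can be omitted if the thresholds form an equilibrium from every starting point.

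\medskip
\textbf{MSC2020 subject classification}: 91A15, 91A55, 93E20, 60G40, 60J60.

\section{Introduction}

Differentiating the value of a problem of singular stochastic control often produces the value of a problem of optimal stopping. This was noticed by Bather and Chernoff \cite{BC} and studied probabilistically by Karatzas and Shreve \cite{KS84}. For two-sided controls the related problem is a zero-sum game of stopping \cite{Tak}.

De Angelis and Ferrari \cite[Thm.~3.1]{DF} carried the link over to two competing agents, one pushing a diffusion upwards and the other downwards. They start from an equilibrium of a nonzero-sum game of stopping in which the players stop at thresholds $a_*<b_*$. Under the assumptions recalled below, they show that reflection at $a_*$ and $b_*$ is an equilibrium of the game of controls. Conditions for such thresholds to exist are given in \cite{DFM}. Later work includes the single-agent control of a reflected diffusion \cite{Fe} and other nonzero-sum games of singular control \cite{DRV,DGV}. We are not aware of a second proof of the theorem itself.

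The delicate point is the terminal term in It\^o's formula. For a nonnegative candidate value this term is simply discarded (see, e.g., \cite[Lem.~3.2]{Sa}), but here the costs may be unbounded and of either sign. In \cite{DF} the controlled state is compared pathwise with a second reflected diffusion, and the terminal term is estimated through the hitting times of the latter. The estimate, \cite[Lem.~A.2]{DF}, takes their Laplace transform from \cite{SLG} and writes it in terms of a second pair of fundamental solutions. The derivatives of that pair are then expanded in the first pair, and the signs of the four coefficients are studied by means of the boundary behaviour and a case distinction.

Our proof needs none of these steps. We replace the candidate value $u$ by $u+\varepsilon h$, with $h$ given explicitly in \eqref{eq:h}. The new function satisfies the same inequalities as $u$ and is positive near the boundary. We stop the controlled state itself at a high level, discard the terminal term, and let $\varepsilon\downarrow0$. We do not even need to know that the controlled state does not explode. The only tools are It\^o's formula, dominated convergence and l'H\^opital's rule.

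The proof remains a verification argument, and its ingredients have precedents. Adding $\varepsilon h$ is the classical Phragm\'en--Lindel\"of device \cite{PW}. A function of the same kind as $h$ underlies Feller's test \cite[Sec.~5.5]{KS}, and $h(x)/h(y)$ is the Laplace transform used in \cite{DF,SLG}. The differentiation identity \eqref{eq:diff} is well known \cite{Al}. Both that identity and l'H\^opital's rule are used in \cite{DF}, and the ratio of a marginal payoff to the derivative of a fundamental solution is central in \cite{Ma}. The saving comes from building $h$ directly from the fundamental solutions of the \emph{stopping} game, and from placing it inside the test function.

Section \ref{sec:setting} describes the two games. Section \ref{sec:main} contains the theorem and its complete proof, followed by a separate discussion of the hypotheses. The appendix recalls why reflection strategies are well defined.

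\section{Setting}\label{sec:setting}

The model is that of \cite[Sec.~2]{DF}.

\subsection{The underlying diffusions}

We work on a filtered probability space satisfying the usual conditions, with Brownian motions $\WW$ and $W$. Fix an interval $\cI=(\ux,\ox)\subseteq\mathbb R$ and a discount rate $r>0$. Let $\cS$ be the set of adapted, left-continuous, nondecreasing processes that vanish at time zero. For $\eta\in\cS$ we write $\Delta\eta_t=\eta_{t+}-\eta_t$, and $\eta^c$ is the continuous part of $\eta$. Given $\nu,\xi\in\cS$, the state of the game of controls solves
\begin{equation}\label{eq:state}
d\XX_t=\mu(\XX_t)dt+\sigma(\XX_t)d\WW_t+d\nu_t-d\xi_t,\qquad \XX_0=x\in\cI,
\end{equation}
and is killed at the time $\sigma_\cI$ when it leaves $\cI$. The state of the game of stopping is the weak solution, unique in law, of
\[
dX_t=(\mu+\sigma\sigma')(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\in\cI.
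\]

\begin{ass}\label{ass:diff}
We have $\mu,\sigma\in C^1(\cI)$, $\sigma>0$ and $r>\mu'$. Neither $X$ nor the uncontrolled process $\XX$ (with $\nu=\xi=0$) reaches an endpoint of $\cI$ in finite time.
\end{ass}

Let $\cL f=\frac12\sigma^2f''+\mu f'$, and let $\cA$ be the generator of $X$ killed at rate $r-\mu'$:
\begin{equation}\label{eq:A}
\cA f=\tfrac12\sigma^2f''+(\mu+\sigma\sigma')f'-(r-\mu')f=\big(\tfrac12\sigma^2f'+\mu f\big)'-rf.
\end{equation}
If $f''$ is locally Lipschitz, then so is $(\cL-r)f$, and \eqref{eq:A} gives
\begin{equation}\label{eq:diff}
\big((\cL-r)f\big)'=\cA(f')\qquad\text{a.e.}
\end{equation}
We write $\psi$ and $\phi$ for the fundamental solutions of $\cA f=0$ \cite[Ch.~II.10]{BS}. They are positive and of class $C^2$, with $\psi$ strictly increasing and $\phi$ strictly decreasing. They span the solutions on any subinterval.

In a pair $(\nu,\xi)$, we say that $\nu$ \emph{reflects at} $a\in\cI$ if, until the state reaches $\ox$, it is given by Skorokhod's formula
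\begin{equation}\label{eq:refl}
\nu_t=\sup_{0\le s<t}(a-Y_s)^+,\qquad t>0,\qquad\text{where }Y:=\XX-\nu.
\end{equation}
Then $\XX_t\ge a$ for $t>0$, and $d\nu$ is carried by $\{t:\XX_{t+}=a\}$. Apart from an initial jump when $x<a$, the control $\nu$ can jump only when $\xi$ does. The mirror image of this definition says when $\xi$ \emph{reflects at} $b\in\cI$.

For $a<b$ in $\cI$ and a starting point in $[a,b]$, there is a unique pair of continuous controls $(\nu^a,\xi^b)$ that keeps $\XX$ in $[a,b]$, with $d\nu^a$ carried by $\{\XX=a\}$ and $d\xi^b$ carried by $\{\XX=b\}$ \cite[Thm.~4.1]{Tan}. By Skorokhod's lemma, $\nu^a$ reflects at $a$ and $\xi^b$ reflects at $b$.

\subsection{The game of controls}

Player $i$ pays $G_i$ per unit of her own control and receives $L_i$ per unit of her opponent's.

\begin{ass}\label{ass:cost}
For $i=1,2$ we have $G_i\in C^1(\cI)$, $L_i\in C(\cI)$ and $L_i<G_i$. Also $G_i/\phi\to0$ at $\ux$ and $G_i/\psi\to0$ at $\ox$.
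\end{ass}

Jumps are charged as in \cite{Zhu}: for a continuous function $q$,
\begin{align*}
\int_0^Te^{-rt}q(\XX_t)\op d\nu_t&:=\int_0^Te^{-rt}q(\XX_t)d\nu^c_t+\sum_{t<T}e^{-rt}\int_0^{\Delta\nu_t}q(\XX_t+z)dz,\\
\int_0^Te^{-rt}q(\XX_t)\om d\xi_t&:=\int_0^Te^{-rt}q(\XX_t)d\xi^c_t+\sum_{t<T}e^{-rt}\int_0^{\Delta\xi_t}q(\XX_t-z)dz.
\end{align*}
Player 1 chooses $\nu$ and player 2 chooses $\xi$. They maximise, respectively,
\begin{align*}
\Psi_1(x;\nu,\xi)&:=\EE\Big[\int_0^{\sigma_\cI}e^{-rt}L_1(\XX_t)\om d\xi_t-\int_0^{\sigma_\cI}e^{-rt}G_1(\XX_t)\op d\nu_t\Big],\\
\Psi_2(x;\nu,\xi)&:=\EE\Big[\int_0^{\sigma_\cI}e^{-rt}L_2(\XX_t)\op d\nu_t-\int_0^{\sigma_\cI}e^{-rt}G_2(\XX_t)\om d\xi_t\Big].
\end{align*}
A pair belongs to the admissible class $\cM$ if, almost surely, $\nu$ and $\xi$ have no common jump time, and the four integrals above have finite mean when $L_i,G_i$ are replaced by $|L_i|,|G_i|$.

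\begin{definition}\label{def:nash}
Let $(\nu^*,\xi^*)\in\cM$, with $\nu^*$ reflecting at $a$ and $\xi^*$ reflecting at $b$. Reflection at $a$ and $b$ is a Nash equilibrium from $x$, realised by $(\nu^*,\xi^*)$, if
\begin{align*}
\Psi_1(x;\nu,\xi)&\le\Psi_1(x;\nu^*,\xi^*)\quad\text{for all $(\nu,\xi)\in\cM$ in which $\xi$ reflects at $b$},\\
\Psi_2(x;\nu,\xi)&\le\Psi_2(x;\nu^*,\xi^*)\quad\text{for all $(\nu,\xi)\in\cM$ in which $\nu$ reflects at $a$}.
\end{align*}
The values are $V_i(x):=\Psi_i(x;\nu^*,\xi^*)$.
\end{definition}

These definitions spell out two conventions used in the proof in \cite{DF}. First, strategies are closed-loop: when one player deviates, the other goes on reflecting the actual state at her barrier. Second, common jumps are excluded at random times as well as at fixed ones (see Remark \ref{rem:jumps}).

\subsection{The game of stopping}

Put $\Lambda_t:=\int_0^t(r-\mu'(X_s))ds$. Player $i$ chooses a stopping time $\tau_i$ in order to minimise $\cJ_i$, where
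\begin{align*}
\cJ_1(\tau_1,\tau_2;x)&:=\EE\big[e^{-\Lambda_{\tau_1}}G_1(X_{\tau_1})\one_{\{\tau_1<\tau_2\}}+e^{-\Lambda_{\tau_2}}L_1(X_{\tau_2})\one_{\{\tau_1\ge\tau_2\}}\big],\\
\cJ_2(\tau_1,\tau_2;x)&:=\EE\big[e^{-\Lambda_{\tau_2}}G_2(X_{\tau_2})\one_{\{\tau_2\le\tau_1\}}+e^{-\Lambda_{\tau_1}}L_2(X_{\tau_1})\one_{\{\tau_2>\tau_1\}}\big].
\end{align*}
Nothing is paid if nobody stops. A pair of stopping times is a Nash equilibrium from $x$ if both costs are finite and neither player can lower her cost by changing only her own stopping time.

\section{The main result}\label{sec:main}

The following is \cite[Thm.~3.1]{DF}. Recall that $W^{2,\infty}_{loc}$ consists of the $C^1$ functions with locally Lipschitz derivative. The conditions on $\cA v_i$ are understood almost everywhere.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:diff} and \ref{ass:cost} hold. For $\ux<a_*<b_*<\ox$ set
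\[
\tau_1^*:=\inf\{t>0:X_t\le a_*\},\quad \tau_2^*:=\inf\{t>0:X_t\ge b_*\},\quad v_i(x):=\cJ_i(\tau_1^*,\tau_2^*;x),
\]
and assume that:
\begin{itemize}
\item[(a)] $(\tau_1^*,\tau_2^*)$ is a Nash equilibrium of the game of stopping from every $x\in\cI$;
\item[(b)] $v_1,v_2\in C(\cI)$, $v_1\in W^{2,\infty}_{loc}(\ux,b_*)$ and $v_2\in W^{2,\infty}_{loc}(a_*,\ox)$;
\item[(c)] $v_i\le G_i$ on $\cI$ and $\cA v_i=0$ on $(a_*,b_*)$ for $i=1,2$, while
\begin{align*}
&v_1=G_1,\quad v_2=L_2,\quad \cA v_1\ge0\qquad\text{on }(\ux,a_*],\\
&v_2=G_2,\quad v_1=L_1,\quad \cA v_2\ge0\qquad\text{on }[b_*,\ox).
\end{align*}
\end{itemize}
Then reflection at $a_*$ and $b_*$ is a Nash equilibrium of the game of controls from every $x\in\cI$. It is realised by
\[
\nu^*_t=\one_{\{t>0\}}\big[(a_*-x)^++\nu^{a_*}_t\big],\qquad \xi^*_t=\one_{\{t>0\}}\big[(x-b_*)^++\xi^{b_*}_t\big],
\]
where $(\nu^{a_*},\xi^{b_*})$ is the two-sided reflection started at $(x\vee a_*)\wedge b_*$. The values are
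\[
V_1(x)=\kappa_1+\int_{a_*}^xv_1(z)dz,\qquad V_2(x)=\kappa_2+\int_x^{b_*}v_2(z)dz,
\]
where
\[
\kappa_1=\frac1r\Big(\frac{\sigma^2}2G_1'+\mu G_1\Big)(a_*),\qquad \kappa_2=-\frac1r\Big(\frac{\sigma^2}2G_2'+\mu G_2\Big)(b_*).
\]
\end{theorem}

\begin{proof}
We use (b) and (c) but not (a). The change of variable $x\mapsto-x$, with new coefficients $-\mu(-\,\cdot)$ and $\sigma(-\,\cdot)$, preserves these hypotheses. It interchanges the two players, $\psi$ with $\phi$, and $\kappa_1$ with $\kappa_2$. So it suffices to treat player 2. Write $a,b,G,L,v$ for $a_*,b_*,G_2,L_2,v_2$, and set
\[
u(x):=\kappa_2+\int_x^bv(z)dz.
\]

\emph{Step 1: a test function that is positive near $\ox$.}
On $[a,b]$ the function $v$ is a linear combination of $\psi$ and $\phi$. Together with (b), this gives $u\in C^2([a,\ox))$, with one-sided derivatives at $a$. Since $v(b)=G(b)$ and $v'(b)=G'(b)$, the choice of $\kappa_2$ means that $(\cL-r)u$ vanishes at $b$. Its derivative is $-\cA v$ by \eqref{eq:diff}, so (c) yields
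\begin{equation}\label{eq:u}
(\cL-r)u=0\ \text{ on }[a,b],\qquad(\cL-r)u\le0\ \text{ on }[b,\ox).
\end{equation}
Now define
\begin{equation}\label{eq:h}
g:=\frac{\psi}{\psi(a)}-\frac{\phi}{\phi(a)},\qquad h:=\frac1r\Big(\frac{\sigma^2}2g'+\mu g\Big).
\end{equation}
By \eqref{eq:A}, the equation $\cA g=0$ says that $h'=g$. The definition of $h$ then reads $\cL h=rh$. As $g$ is strictly increasing and vanishes at $a$, we have $h(a)\ge0$, $h'(a)=0$, and $h'>0$ on $(a,\ox)$. Hence, for each $\varepsilon>0$, the function $u_\varepsilon:=u+\varepsilon h$ satisfies
\begin{equation}\label{eq:super}
(\cL-r)u_\varepsilon\le0\ \text{ and }\ u_\varepsilon'\ge-G\ \text{ on }[a,\ox),\qquad u_\varepsilon'(a)=-L(a).
\end{equation}

Next, $h(y)\uparrow\infty$ as $y\uparrow\ox$. Suppose not, start the uncontrolled $\XX$ at $b$, and let $\rho$ be its hitting time of $a$. Since $\ox$ is unattainable, $e^{-r(t\wedge\rho)}h(\XX_{t\wedge\rho})$, $t\ge0$, is a bounded martingale. Thus $h(b)=h(a)\EE[e^{-r\rho}]\le h(a)$, a contradiction.

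The ratio $g/\psi$ is positive and increasing on $(a,\ox)$. So $G/\psi\to0$ implies $u'/h'=-G/g\to0$ at $\ox$. L'H\^opital's rule gives $u/h\to0$, and therefore
\begin{equation}\label{eq:pos}
u_\varepsilon(y)>0\qquad\text{for all $y$ close enough to $\ox$.}
\end{equation}

\emph{Step 2: no deviation earns more than $u$.}
Let $(\nu,\xi)\in\cM$, with $\nu$ reflecting at $a$. If $x<a$, only $\nu$ jumps at time zero. This takes the state to $a$ and pays player 2 the amount $\int_x^aL(z)dz=u(x)-u(a)$. We may therefore assume $x\ge a$.

As common jumps are excluded, $\nu$ is now continuous, and the state has no upward jumps. For $y\in(x\vee b,\ox)$ let $\theta_y:=\inf\{t\ge0:\XX_t\ge y\}$. The state stays in $[a,y]$ up to time $\theta_y$, and equals $y$ at that time if it is finite. Moreover $\theta_y\uparrow\sigma_\cI$ as $y\uparrow\ox$.

For $f\in C^2([a,y])$, $T>0$ and $\theta:=\theta_y\wedge T$, It\^o's formula gives
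\begin{equation}\label{eq:ito}
\begin{split}
f(x)=\EE\Big[&e^{-r\theta}f(\XX_\theta)-\int_0^\theta e^{-rt}(\cL-r)f(\XX_t)dt\\
&-f'(a)\int_0^\theta e^{-rt}d\nu_t+\int_0^\theta e^{-rt}f'(\XX_t)\om d\xi_t\Big].
\end{split}
\end{equation}
Indeed, $\nu$ acts only at $a$, a jump of $\xi$ changes $f(\XX)$ by $-\int_0^{\Delta\xi_t}f'(\XX_t-z)dz$, and the stochastic integral has a bounded integrand. The integrability conditions in $\cM$ play no part in \eqref{eq:ito}.

Let
\[
\Pi_t:=L(a)\int_0^te^{-rs}d\nu_s-\int_0^te^{-rs}G(\XX_s)\om d\xi_s
\]
be the payoff of player 2 before time $t$. This process is left-continuous and, by admissibility, dominated by an integrable random variable. Taking $f=u_\varepsilon$ in \eqref{eq:ito} and using \eqref{eq:super}, we obtain
\[
u_\varepsilon(x)\ge\EE\big[e^{-r\theta}u_\varepsilon(\XX_\theta)+\Pi_\theta\big].
\]
Let $T\to\infty$. Since $u_\varepsilon$ is bounded on $[a,y]$, dominated convergence and \eqref{eq:pos} give, for $y$ close to $\ox$,
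\[
u_\varepsilon(x)\ge u_\varepsilon(y)\,\EE[e^{-r\theta_y}]+\EE[\Pi_{\theta_y}]\ge\EE[\Pi_{\theta_y}].
\]
Letting $y\uparrow\ox$ and then $\varepsilon\downarrow0$, we conclude that $u(x)\ge\Psi_2(x;\nu,\xi)$.

\smallskip
\emph{Step 3: the pair $(\nu^*,\xi^*)$ is admissible and earns $u$.}
At most one of the two controls jumps, and only at time zero. Such a jump adds a finite constant to each payoff integral. It pays player 2 the amount $u(x)-u(a)$ if $x<a$, and $-\int_b^xG(z)dz=u(x)-u(b)$ if $x>b$. So we may assume $x\in[a,b]$. The state then stays in $[a,b]$, the control $\xi^*$ acts only at $b$, and \eqref{eq:ito} holds with $\theta=T$.

First take $f(z)=(z-a)(z-b)$, for which $-f'(a)=f'(b)=b-a$. Then \eqref{eq:ito} shows that $\EE\int_0^Te^{-rt}d(\nu^*_t+\xi^*_t)$ is bounded in $T$. Hence $(\nu^*,\xi^*)\in\cM$.

Now take $f=u$. From \eqref{eq:u}, $u'(a)=-L(a)$ and $u'(b)=-G(b)$ we get $u(x)=\EE[e^{-rT}u(\XX_T)+\Pi_T]$. Letting $T\to\infty$ gives $u(x)=\Psi_2(x;\nu^*,\xi^*)$. With Step 2, this proves the theorem.
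\end{proof}

\begin{remark}
Non-explosion follows as a by-product. In Step 2, the choice $f=h$ in \eqref{eq:ito} gives $\EE[e^{-r\theta_y}]\le h(x)/h(y)\to0$, so that $\sigma_\cI=\infty$ almost surely.
\end{remark}

\subsection{On the assumptions of Theorem \ref{thm:main}}

Nothing in this subsection is needed for the proof above. That proof used (b) and (c) without (a). One may instead use (a) without (b) and (c). The argument is the familiar derivation of subharmonicity and smooth fit from optimality (cf.~\cite{DK}).

\begin{prop}
Under Assumptions \ref{ass:diff} and \ref{ass:cost}, condition (a) alone implies the conclusions of Theorem \ref{thm:main}.
\end{prop}

\begin{proof}
We keep the notation of the previous proof. The deviations used below produce no ties, so by symmetry it again suffices to treat player 2.

For $c<d$ in $\cI$, let $\rho$ be the exit time of $X$ from $(c,d)$. By It\^o's formula, every solution of $\cA k=0$ satisfies $k(x)=\EE[e^{-\Lambda_\rho}k(X_\rho)]$ on $[c,d]$. The values $k(c)$ and $k(d)$ can be prescribed, because $\psi/\phi$ is strictly increasing. The definition of $v$ therefore shows that $v=L$ on $(\ux,a]$, that $v=G$ on $[b,\ox)$, and that on $[a,b]$ it is the solution with boundary values $L(a)$ and $G(b)$. Comparison with immediate stopping gives $v\le G$ on $(a,\ox)$, and hence also at $a$. The only other consequences of (b) and (c) used in the previous proof are that $v$ is $C^1$ at $b$ and that \eqref{eq:u} holds.

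Put $F:=(\cL-r)u$ on $[a,\ox)\setminus\{b\}$. Take $a<c<d<\ox$ with $c,d\ne b$, and let $k$ be the solution that agrees with $v$ at $c$ and $d$. Player 2 may wait until $\rho$ and then resume her threshold rule. By the strong Markov property this costs $k(x)$, so (a) gives $w:=k-v\ge0$ on $[c,d]$. Since $w(c)=w(d)=0$, we have $w'(c)\ge0\ge w'(d)$. Integrating $\cA k=0$ in the form \eqref{eq:A}, we find
\[
F(d)-F(c)=-\Big[\tfrac12\sigma^2v'+\mu v\Big]_c^d+r\int_c^dv(z)dz=\Big[\tfrac12\sigma^2w'\Big]_c^d-r\int_c^dw(z)dz\le0.
\]
Thus $F$ is nonincreasing. Letting $c\uparrow b$ and $d\downarrow b$ gives $v'(b-)\le v'(b+)=G'(b)$. The reverse inequality follows from $v\le G$ and $v(b)=G(b)$. Hence $v$ is $C^1$ at $b$, and $F$ extends continuously with $F(b)=0$. As $F$ is constant on $[a,b]$ by \eqref{eq:diff}, we obtain \eqref{eq:u}.
\end{proof}

\begin{remark}\label{rem:jumps}
The displayed definition of $\cM$ in \cite{DF} asks that $\PP(\Delta\nu_t\,\Delta\xi_t>0)=0$ for all $t$. The text and the proof there exclude common jumps altogether, and the theorem requires this reading. To see why, let $\rho$ be the first time after time $1$ at which the equilibrium state equals $a_*$. The law of $\rho$ has no atoms. An extra jump of $\xi$ at $\rho$, of size $\delta<\min\{a_*-\ux,\ox-a_*\}$, is cancelled at once by $\nu$. It changes $\Psi_2$ by
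\[
\EE[e^{-r\rho}]\Big(\int_{a_*}^{a_*+\delta}L_2(z)dz-\int_{a_*-\delta}^{a_*}G_2(z)dz\Big).
\]
Subtracting from both $G_2$ and $L_2$ a large smooth bump supported in $(a_*-\delta,a_*)$ preserves all the hypotheses and makes this change positive.
\end{remark}

\appendix
\section{Appendix: reflection against an arbitrary control}

Step 2 applies to every admissible pair satisfying \eqref{eq:refl}, so it uses neither existence nor uniqueness for that equation. For completeness we recall the standard reason why \eqref{eq:refl} determines one response to each $\xi\in\cS$ (cf.~\cite{CEM}).

For a c\`adl\`ag path $Z$ put $\Gamma(Z)_t:=Z_t+\sup_{s\le t}(a-Z_s)^+$. Then
\[
|\Gamma(Z)_t-\Gamma(\widehat Z)_t|\le2\sup_{s\le t}|Z_s-\widehat Z_s|.
\]
With $Z_t=Y_{t+}$, equations \eqref{eq:state} and \eqref{eq:refl} become $\XX_{t+}=\Gamma(Z)_t$ and
\[
Z_t=x-\xi_{t+}+\int_0^t\mu(\Gamma(Z)_{s-})ds+\int_0^t\sigma(\Gamma(Z)_{s-})d\WW_s.
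\]
By \cite[Thm.~V.7]{Pr}, an equation $Z=J+\int F_1(Z)_{s-}ds+\int F_2(Z)_{s-}d\WW_s$ has a unique adapted c\`adl\`ag solution whenever $J$ is adapted and c\`adl\`ag and the $F_j$ are nonanticipating maps of such processes into themselves, Lipschitz for the running supremum norm. This applies once $\mu$ and $\sigma$ are replaced by $\mu(\cdot\wedge y)$ and $\sigma(\cdot\wedge y)$, with $x\vee a<y<\ox$. By uniqueness, the solutions for two levels agree until $\Gamma(Z)$ reaches the lower one. Letting $y\uparrow\ox$ gives a unique response up to $\sigma_\cI$. Reflection at $b$ is symmetric.

\end{document}
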